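\documentclass{article}
\usepackage{amsmath,amsthm,tikz}
\newcommand{\pn}[1]{\left( #1 \right)}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{On the Worst Case of the Monte Carlo Method for Incremental PageRank on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
This note asks how much of the lower bound in [P.~Lofgren. On the Complexity of the Monte Carlo Method for Incremental PageRank. arXiv:1204.5500] survives when edges are undirected. That paper gives directed graphs on which an adversarial edge order makes stored random walks polynomially more expensive to maintain than a random order does. We consider a simple undirected graph with $n$ nodes and at most $m$ edges, $n\le m\le n^2$, whose edges arrive in an order fixed in advance. With $R$ walks per node and teleport probability $\epsilon$, we show that the worst-case expected number of walk updates is
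\[ Rn\cdot\min\left\{m,\ \frac{\sqrt{m/n}}{\epsilon},\ \frac{n^{1/3}}{\epsilon},\ \frac{n}{\sqrt\epsilon}\right\}, \]
up to a constant factor when $\epsilon\le n^{-\Omega(1)}$, and up to a factor $n^{o(1)}$ whenever $\epsilon=o(1)$. For every constant $\epsilon$, some graphs need $Rn^{1+\Omega(1)}$ updates, but no graph, however dense, needs more than $O(Rn^{4/3}\log^3 n)$. The exponent of our examples tends to $4/3$ as the constant $\epsilon$ decreases. The same limiting exponent holds for the number of entries that any algorithm must rewrite to keep an explicit factor-$2$ approximation of PageRank.

\section{Introduction}
The algorithm of Bahmani, Chowdhury, and Goel \cite{bcg} estimates PageRank from $R$ stored random walks per node. Before each step, a walk stops with probability $\epsilon$. Otherwise it moves to a uniformly random neighbor, or stays in place if its node is isolated. The graph starts with $n$ nodes and no edges. When an undirected edge arrives, each stored step that leaves one of its endpoints $u$ is diverted to the new edge with probability $1/\deg(u)$, where $\deg(u)$ is the new degree. A walk is regenerated from its first diverted step and keeps its old length. We call this an \emph{update}. An update regenerates $1/\epsilon$ steps on average.

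For directed edges in random order, $O(\frac{Rn}{\epsilon}\ln m)$ updates suffice \cite{bcg}. Lofgren \cite{lofgren} showed that an adversarial order can force $Rn^{1+\Omega(1)}$ updates for each constant $\epsilon$. Jayaram, {\L}\k{a}cki, Mitrovi\'c, Onak, and Sankowski \cite{jlmos} later showed, on directed graphs with parallel edges, that any algorithm keeping an explicit factor-$2$ approximation must rewrite $\Omega(n^{2-\delta})$ entries, for every $\delta>0$.

Both examples depend on edge directions. On undirected graphs, Zhang, Lofgren, and Goel \cite{zlg} observed that any order causes only $O(Rm)$ updates for constant $\epsilon$. The undirected analyses in \cite{jlmos,hp,psyz} likewise bound the cost of each edge separately. On a dense graph, this leaves the total anywhere between about $Rn$ and $Rn^2$. Can an adversary gain a polynomial factor without directed edges, and if so, how large a factor?

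Let $W(n,m,\epsilon)$ be the largest expected number of updates, over all simple undirected graphs with $n$ nodes and at most $m$ edges and over all edge orders. Let
\[ F=\min\left\{m,\ \frac{\sqrt{m/n}}{\epsilon},\ \frac{n^{1/3}}{\epsilon},\ \frac{n}{\sqrt\epsilon}\right\}. \]
For $64\le n\le m\le n^2$ and $\epsilon\le\frac1{16}$, Theorems \ref{thm:lower} and \ref{thm:upper} give
\[ \Omega\pn{RnF\cdot n^{-46/\ln(1/\epsilon)}}\ \le\ W(n,m,\epsilon)\ \le\ O\pn{RnF\cdot(1+\epsilon^{1/3}\log^3 n)}. \]
So for dense graphs and small $\epsilon\ge n^{-4/3}$, the factor $\ln m$ of the random-order bound becomes roughly $n^{1/3}$. We know of no earlier bound for undirected graphs that is polynomially above $Rn$, or polynomially below $Rm$, at constant $\epsilon$.

Our adversary fixes the order without seeing the walks. As in \cite{bcg,lofgren}, we count changes to the stored walks and not the $O(m)$ time needed to read the edges. For a fixed $\epsilon$, we do not find the exact exponent of $n$. We show that it is above $1$, that it is at most $4/3$, and that it tends to $4/3$ as $\epsilon\to0$.

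\section{Results and Theory}
Write $\alpha=1-\epsilon$. Let $e_t$ be the $t$th edge and $G_t$ the graph after it arrives. The diversion rule keeps each step uniform among the current neighbors, so at time $t$ each stored walk is distributed as a fresh walk in $G_t$ (see \cite[Section 4]{jlmos}). A walk is updated at time $t$ exactly when it now uses $e_t$. Hence the expected number of updates is
\begin{equation}\label{eq:count}
R\sum_t\sum_v \Pr[\text{a walk from $v$ in $G_t$ uses $e_t$}].
\end{equation}
No walk can use $e_t$ before time $t$, so our lower bounds apply to every method that stores correctly distributed walks.

To \emph{join} two disjoint sets of nodes means to insert all edges between them, in any order. We begin with a simple construction that works for every constant $\epsilon$. It replaces each node of Lofgren's tree by a set of nodes. Let $H_d$ denote the $d$th harmonic number.

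\begin{thm}\label{thm:simple}
Fix $\epsilon\in(0,1)$ and an integer $d\ge2$. There is a family of simple undirected graphs and edge orders on which the expected number of updates is
\[ \Omega\pn{Rn^{1+\frac12\log_d\pn{(H_{d+1}-1)(1-\epsilon)}}}. \]
\end{thm}
The exponent exceeds $1$ once $d$ is large enough. At $\epsilon=.2$, the choice $d=50$ gives $\Omega(Rn^{1.13})$.

\begin{proof}
Take a complete $d$-ary tree of depth $k$, and replace each of its nodes by a set of $s=d^k$ nodes. Add a top row of $s^2$ nodes of degree one, with $s$ of them attached to each node of the root set. Then $s^2\le n\le 3s^2$. After inserting the top row's edges, go through the tree edges in depth-first order and join the two sets of each.

Consider the leaf set with child indices $j_1,\dots,j_k$, just after it is joined to its parent. A node in its ancestor at depth $r-1$ has degree $(j_r+1)s$, and $s$ of those edges lead toward the leaf. So a walk from the top row goes straight to the leaf set with probability $\alpha^{k+1}\prod_r\frac1{j_r+1}$. Such a walk must have been updated during this last join. Summing over leaves and over the $Rs^2$ walks from the top row gives at least $Rs^2\alpha\pn{\alpha(H_{d+1}-1)}^k$ expected updates. Finally, $k=\frac12\log_d n-O(1)$.
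\end{proof}

In this tree, most walks are lost to branches that are already finished. To do better, we use a tree of long paths and finish each path from its far end. A walk then passes only one finished branch per path. We also end each branch in a dense trap, where a single walk is updated many times.

\begin{thm}\label{thm:lower}
If $64\le n\le m\le n^2$ and $0<\epsilon\le\frac1{16}$, then
\[ W(n,m,\epsilon)=\Omega\pn{RnF\cdot n^{-46/\ln(1/\epsilon)}}, \]
where the hidden constant is absolute.
\end{thm}
The last factor is $n^{-o(1)}$ if $\epsilon=o(1)$, and it is at least $e^{-46/\delta}$ if $\epsilon\le n^{-\delta}$. Walks on a long undirected path move back and forth, and the following lemma accounts for this.

\begin{lem}\label{lem:route}
Let $X_0,\dots,X_\ell$ be disjoint sets of nodes, with $w_j>0$ edges between $X_j$ and $X_{j+1}$. Put $X_{-1}=\emptyset$ and $w_{-1}=0$. For each $j<\ell$, suppose that all nodes of $X_j$ have the same degree, the same number of neighbors in $X_{j-1}$, and the same number in $X_{j+1}$. Write the total degree of $X_j$ as $w_{j-1}+w_j+o_j$, and let $S_j=\sum_{r\le j}(o_r+2\epsilon w_r)$. Then a walk from $X_0$ reaches $X_\ell$, using only steps between consecutive sets, with probability at least
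\[ \exp\pn{-\frac1\alpha\sum_{j<\ell}\frac{S_j}{w_j}}. \]
\end{lem}
\begin{proof}
The probability of this event is the same from every node of $X_j$. Call it $f_j$, so that $f_\ell=1$. Conditioning on the first step gives, for $j<\ell$,
\[ (w_{j-1}+w_j+o_j)f_j=\alpha w_{j-1}f_{j-1}+\alpha w_jf_{j+1}. \]
Adding the equations with indices $0,\dots,j$ gives
\[ \alpha w_j(f_{j+1}-f_j)=\sum_{r\le j}\pn{o_r+\epsilon w_{r-1}+\epsilon w_r}f_r. \]
Thus $f_j$ is nondecreasing in $j$, and the right side is at most $S_jf_j$. So $f_{j+1}\le f_j\exp(S_j/(\alpha w_j))$, and we multiply these inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The construction has three parameters $N,L,T$, which we choose at the end. They are powers of four with $16\le L\le1/\epsilon$ and $T\le N^{1/3}$. Put
\[ c^2=\max\{NT,L\},\qquad s_0^2=\max\{1,N/L\},\qquad \ell_0=\min\{T,\max\{1,L/N\}\}. \]
Write $T/\ell_0=b_1^2\cdots b_k^2$, where each $b_i\ge2$ is a power of two with $b_i^4\le L$, and $k\ge0$ is as small as possible. The largest allowed $b_i$ has $b_i^2\ge L^{1/3}$, so $k\le1+\ln N/\ln L$. Let $s_i=b_is_{i-1}$. Checking the cases $L\le N$, $N<L\le NT$, and $L>NT$ shows that
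\begin{equation}\label{eq:params}
\ell_0/s_0^2\le L/N,\qquad \ell_0s_0^2\le N,\qquad s_k^2=c^2/L.
\end{equation}
In particular $1\le s_k\le c/4$.

\emph{The graph and its edge order.} A \emph{class} of level $i$ is a set of $s_i$ previously unused nodes. A \emph{path} of classes has each class joined to the next. First build a path of $\ell_0$ classes of level $0$. Attach a top row of $N$ nodes of degree one to its first class, with $N/s_0$ at each node. Then expand the classes of this path from last to first. To \emph{expand} a class $Y$ of level $i$, do the following.
\begin{itemize}
\item If $i<k$, build a path of $b_{i+1}^2$ classes of level $i+1$, and join $Y$ to its first class. Then recursively expand its classes from last to first.
\item If $i=k$, build a \emph{trap}. Take new sets $P$ and $Q$ of $c$ nodes each, and call $s_k$ of the nodes of $P$ \emph{doors}. Join $Y$ to the doors, and join $P$ to $Q$. Then insert the $\binom c2$ edges inside $Q$ one at a time.
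\end{itemize}
There are $T$ traps and fewer than $2T$ classes. So the graph has at most $N+2Ts_k+2Tc\le N+3Tc$ nodes and at most $N+3Ts_k^2+\frac32Tc^2\le3Tc^2$ edges.

\begin{figure}[tbh]
\centering
\begin{tikzpicture}[lo/.style={circle,draw,inner sep=0pt,minimum size=3mm},
                    hi/.style={circle,draw,inner sep=0pt,minimum size=5mm}]
\node[draw] (top) at (0,0.9) {top row};
\node[lo] (a1) at (0,0) {};
\node[lo] (a2) at (1.2,0) {};
\node[lo,fill=gray] (a3) at (2.4,0) {};
\node[lo,fill=gray] (a4) at (3.6,0) {};
\node[hi] (b1) at (1.2,-1) {};
\node[hi] (b2) at (2.4,-1) {};
\node[hi] (b3) at (3.6,-1) {};
\node[hi,fill=gray] (b4) at (4.8,-1) {};
\node[draw] (trap) at (3.6,-2) {trap};
\draw[very thick] (top)--(a1)--(a2)--(b1)--(b2)--(b3)--(trap);
\draw (a2)--(a3)--(a4) (b3)--(b4);
\node at (6.3,0) {level $0$};
\node at (6.3,-1) {level $1$};
\end{tikzpicture}
\caption{A moment in the construction with $\ell_0=4$, $k=1$, and $b_1=2$. Gray classes are fully expanded, and their descendants are omitted. The route to the current trap is bold.}
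\label{fig:route}
\end{figure}

\emph{Reaching a trap.} Fix a time at which an edge $e$ inside some $Q$ arrives. The route from the top row to the doors of this trap follows an initial segment of one path at each level, as in Figure \ref{fig:route}. Apply Lemma \ref{lem:route} to the sets along this route. In each segment, expansion has begun only for the last class. So the only edges that leave the route before the doors go from the last class of a segment to its successor in the same path. At level $i$ there are at most $s_i^2$ of them.

The top row contributes $S_0/w_0=2\epsilon$ to $\sum_jS_j/w_j$. Give every other join on the route the level of the set it enters, with the doors at level $k+1$. By \eqref{eq:params}, the joins of level $0$ satisfy $\sum w_j\le N$ and $\sum1/w_j\le L/N$. Each has $S_j\le4\epsilon N$, so together they contribute at most $4$.

For $1\le i\le k$, the joins of level $i$ satisfy
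\[ \sum w_j\le b_i^2s_i^2\le Ls_{i-1}^2,\qquad
   \sum\frac1{w_j}\le\frac1{s_{i-1}s_i}+\frac{b_i^2}{s_i^2}\le\frac2{s_{i-1}^2}. \]
The bounds $Ls_{i-1}^2$ and $2/s_{i-1}^2$ also hold for $i=k+1$. Since $\epsilon N\le s_0^2$ and $s_r\ge2s_{r-1}$, a join of level $i\ge1$ has
\[ S_j\le\sum_{r<i}s_r^2+2\epsilon\Big(2N+L\sum_{r<i}s_r^2\Big)\le3\sum_{r<i}s_r^2+4s_0^2\le8s_{i-1}^2. \]
So each of these $k+1$ levels contributes at most $16$, and the whole sum is at most $21(k+1)$. As $\alpha\ge\frac{15}{16}$, a walk from the top row reaches a door with probability at least
\begin{equation}\label{eq:reach}
f=\exp(-23(k+1)).
\end{equation}

\emph{Inside a trap.} From any node of $P$, the walk moves to $Q$ with probability at least $\alpha c/(c+s_k)\ge\frac34$. Nodes of $Q$ have degree at most $2c$, so from any of them the walk moves to $P$ with probability at least $\alpha/2$. Both kinds of move land on a uniformly random node. Thus, with probability at least $\frac13$, a walk at a door is at a uniform node of $P$ two steps later.

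Divide the rest of the walk into rounds. A round \emph{succeeds} if the walk uses $e$, and it \emph{fails} if the walk stops or leaves the trap. If the walk returns to $P$ before either happens, an independent round begins at a uniform node of $P$. A round succeeds with probability at least $\frac34\cdot\frac2c\cdot\frac{\alpha}{2c}\ge\frac1{2c^2}$. It makes at most two visits to $Q$ in expectation, so it fails with probability at most $(s_k/c)^2+3\epsilon\le4/L$. Since $c^2\ge L$, a success comes before a failure with probability at least
\[ \frac{1}{1+8c^2/L}\ge\frac{L}{9c^2}. \]
There are $T\binom c2\ge\frac38Tc^2$ choices of $e$, and $RN$ walks start in the top row. By \eqref{eq:count}, the expected number of updates is at least $RNTLf/72$.

\emph{The parameters.} Let $N$ be the largest power of four that is at most $n/4$, and let $M=\min\{m/3,N^2\}$. Then $M\ge N\ge16$ and $M=\Omega(m)$. Let $L$ and then $T$ be the largest powers of four with
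\[ L\le\min\{1/\epsilon,M\},\qquad T\le\min\left\{\frac ML,\ \sqrt{\frac MN},\ N^{1/3},\ \frac N{\sqrt L}\right\}. \]
All four bounds on $T$ are at least $1$. They give $Tc\le N$ and $Tc^2\le M$, so the graph has at most $n$ nodes and at most $m$ edges. We add isolated nodes to reach exactly $n$.

If $1/\epsilon>M$, then $T=1$, $k=0$, and $TL=\Omega(m)=\Omega(F)$. Otherwise $L\ge\frac1{4\epsilon}\ge\epsilon^{-1/2}$. Then $TL=\Omega(F)$ by the choice of $T$, and $k+1\le2+2\ln n/\ln(1/\epsilon)$. In both cases $f=\Omega(n^{-46/\ln(1/\epsilon)})$, which proves the theorem.
\end{proof}

Next we show that no graph or edge order can do much better.

\begin{thm}\label{thm:upper}
For all $n\ge2$, $m\ge1$, and $\epsilon\in(0,1)$,
\[ W(n,m,\epsilon)=O\pn{RnF\cdot(1+\epsilon^{1/3}\log^3n)}, \]
where the hidden constant is absolute.
\end{thm}
For example, at constant $\epsilon$ the complete graph can be inserted in any order with $O(Rn^{4/3}\log^3n)$ expected updates.

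\begin{proof}
We view the graph as an electrical network. Its energy controls any small set of arrivals. The remaining arrivals are at nodes with many neighbors of high degree, and we control them through the current leaving each node. We may assume that exactly $m$ edges arrive, since $F$ is nondecreasing in $m$.

\emph{Potentials.} Start one walk from each node of $G_t$, and let $\mu_t(v)$ be the expected total number of visits to $v$. Put $h(v)=\mu_t(v)/\deg_t(v)$, with $h(v)=0$ at isolated nodes. Every other node satisfies
\[ \deg_t(v)h(v)=1+\alpha\sum_{w\sim v}h(w). \]
Looking at a maximum of $h$ gives $h\le1/\epsilon$, which is the bound used in \cite{zlg}.

Let $D_t$ and $A_t$ be the degree and adjacency matrices of $G_t$, and define
\[ B_t=\epsilon I+D_t-\alpha A_t,\qquad \phi_t=B_t^{-1}\mathbf1. \]
The matrix $B_t$ is strictly diagonally dominant, with positive diagonal and nonpositive entries elsewhere, so its inverse is nonnegative. Since $B_th\le2\cdot\mathbf1$, we get $h\le2\phi_t$.

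Call a pair $(t,u)$ with $u\in e_t$ an \emph{end}, and give it the \emph{cost} $\min\{n,\alpha\phi_t(u)\}$. The $n$ walks cross $e_t=\{u,v\}$ a total of $\alpha(h(u)+h(v))$ times in expectation, and at most $n$ of them use it. By \eqref{eq:count}, the expected number of updates is at most $2R$ times the total cost of all ends.

\emph{Energy.} For an edge $e=\{u,v\}$ let $q_e(x)=\epsilon(x_u^2+x_v^2)+\alpha(x_u-x_v)^2$. Then
\[ x^\top B_tx=\epsilon\|x\|^2+\sum_{e\in G_t}q_e(x). \]
Let $E_t=\mathbf1^\top\phi_t=\phi_t^\top B_t\phi_t\ge0$, so that $E_0=n/\epsilon$. For $r\le t$, expanding the right side shows that
\begin{equation}\label{eq:energy}
E_r-E_t=(\phi_r-\phi_t)^\top B_r(\phi_r-\phi_t)+\phi_t^\top(B_t-B_r)\phi_t,
\end{equation}
and both terms are nonnegative. Taking $r=t-1$ and summing over $t$ gives $\sum_tq_{e_t}(\phi_t)\le n/\epsilon$. So the squares of all the costs sum to at most $n/\epsilon^2$. By Cauchy--Schwarz, any $g$ ends have total cost at most
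\begin{equation}\label{eq:few}
\min\{ng,\ \sqrt{ng}/\epsilon\}.
\end{equation}
With $g=2m$, this proves the bounds for the first two terms of $F$.

We also need to control an edge at all times after it arrives. For $e=\{u,v\}$ let
\[ \Delta(e)=\alpha\max_{t:\,e\in G_t}|\phi_t(u)-\phi_t(v)|. \]
Choose $a$ with $m\le2^a<2m$, and put $G_t=G_m$ for $m<t\le2^a$. For $t\ge1$, the interval $[t,2^a]$ splits into at most $a$ dyadic intervals $[r,r']$ with lengths in $\{1,2,\dots,2^{a-1}\}$. Thus $\phi_t$ is $\phi_{2^a}$ plus at most $a$ differences $\phi_r-\phi_{r'}$, each with $r\ge t$. By Cauchy--Schwarz,
\[ \Delta(e)^2\le(a+1)\Big(q_e(\phi_{2^a})+\sum_{[r,r']:\,e\in G_r}q_e(\phi_r-\phi_{r'})\Big), \]
where the sum runs over the dyadic subintervals of $[0,2^a]$ with those lengths. Now sum over $e$. The first term contributes at most $E_{2^a}\le E_0$. By \eqref{eq:energy}, the interval $[r,r']$ contributes at most $E_r-E_{r'}$, and these amounts telescope for each length. Hence
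\begin{equation}\label{eq:maximal}
\sum_e\Delta(e)^2\le(a+1)^2n/\epsilon=O\pn{\frac n\epsilon\log^2n}.
\end{equation}

\emph{Currents.} Row $u$ of $B_t\phi_t=\mathbf1$ reads
\begin{equation}\label{eq:row}
\epsilon(1+\deg_t(u))\phi_t(u)+\alpha\sum_{w\sim u}(\phi_t(u)-\phi_t(w))=1.
\end{equation}
Summing over $u$ gives $\sum_u\deg_t(u)\phi_t(u)\le n/\epsilon$. So for every $K>0$,
\begin{equation}\label{eq:high}
\sum_{w:\,\deg_t(w)>K}\phi_t(w)\le\frac n{\epsilon K}.
\end{equation}
With neighbors taken in $G_t$, let
\[ J_t(u)=\alpha\sum_{w\sim u}(\phi_t(u)-\phi_t(w))_+,\qquad J(u)=\max_tJ_t(u). \]
We claim that
\begin{equation}\label{eq:current}
\sum_uJ(u)=O\pn{\min\{n^2,\ n^{4/3}\epsilon^{-2/3}\log n\}}.
\end{equation}
For the first bound, sum \eqref{eq:row} over the nodes whose potential is at least $\phi_t(u)$. Edges inside this set cancel, and edges leaving it contribute positive terms. Therefore $J_t(u)\le n$.

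For the second bound, \eqref{eq:row} gives $J_t(u)\le1+\alpha\sum_{w\sim u}(\phi_t(w)-\phi_t(u))_+$. Call an edge \emph{low} if some endpoint had degree at most $K$ just after it arrived. There are at most $nK$ low edges. Because the graph is simple, \eqref{eq:high} bounds the total contribution of the neighbors of degree above $K$. Every other neighbor is attached to $u$ by a low edge. So
\[ \sum_uJ(u)\le n+\frac{n^2}{\epsilon K}+2\sum_{e\text{ low}}\Delta(e)
 \le n+\frac{n^2}{\epsilon K}+O\pn{n\sqrt{K/\epsilon}\,\log n}, \]
by \eqref{eq:maximal} and Cauchy--Schwarz. Taking $K=n^{2/3}\epsilon^{-1/3}$ proves \eqref{eq:current}.

\emph{Adding up the costs.} Fix a new threshold $K\ge1$, and consider an end $(t,u)$ with $e_t=\{u,v\}$. For $i\ge0$, say that it has \emph{type} $i$ if $2^iK<\deg_t(v)\le2^{i+1}K$. There are at most $2^{i+1}nK$ ends of type $i$. Say that the end has \emph{rank} $j$ if it is the $j$th end of its type at $u$ in order of time. Call it \emph{early} if $\deg_t(v)\le K$, or if it has type $i$ and rank at most $K/2^i$. Call it \emph{late} otherwise. There are at most $nK+\sum_inK/2^i=3nK$ early ends.

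At an end $(t,u)$ of type $i$ and rank $j$, the node $u$ has $j$ distinct neighbors $w$ of degree above $2^iK$. Average the inequality $\phi_t(u)\le\phi_t(w)+(\phi_t(u)-\phi_t(w))_+$ over them. By \eqref{eq:high},
\begin{equation}\label{eq:late}
\alpha\phi_t(u)\le\frac1j\pn{\frac n{\epsilon2^iK}+J(u)}.
\end{equation}
Consider the sum of $1/j$ over the late ends of type $i$. The ranks in $(K/2^i,2^iK]$ contribute at most $1+\ln4^i\le1+2i$ at each node. The larger ranks contribute at most $2^{i+1}nK/(2^iK)=2n$ in all. So the first term of \eqref{eq:late}, summed over all late ends, is at most
\[ \frac{n^2}{\epsilon K}\sum_{i\ge0}\frac{3+2i}{2^i}=\frac{10n^2}{\epsilon K}. \]
There are $O(\log n)$ types, and all ranks are below $n$. So the second term sums to $O(\log^2n)\sum_uJ(u)$. Applying \eqref{eq:few} to the early ends, the total cost is
\[ O\pn{\min\left\{n^2K,\ \frac{n\sqrt K}\epsilon\right\}+\frac{n^2}{\epsilon K}+\log^2n\sum_uJ(u)}. \]
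By \eqref{eq:current}, the choices $K=n^{2/3}$ and $K=\epsilon^{-1/2}$ give, respectively,
\[ O\pn{\frac{n^{4/3}}\epsilon(1+\epsilon^{1/3}\log^3n)}\qquad\text{and}\qquad
   O\pn{\frac{n^2}{\sqrt\epsilon}(1+\epsilon^{1/2}\log^2n)}. \]
These cover the last two terms of $F$.
\end{proof}

One might hope to avoid the exponent $4/3$ by storing something other than walks. This is not possible if the estimates are kept explicitly. The PageRank of $v$ in $G_t$ is $\pi_t(v)=\epsilon\mu_t(v)/n$, where $\mu_t(v)\ge1$ and $\sum_v\mu_t(v)=n/\epsilon$. An \emph{explicit approximation} is a sequence of vectors $\tilde\pi_t$ with $\frac12\pi_t\le\tilde\pi_t\le2\pi_t$ for all $t$. A \emph{change} is a pair $(t,v)$ with $\tilde\pi_t(v)\ne\tilde\pi_{t-1}(v)$.

\begin{thm}\label{thm:explicit}
For every $\delta>0$ and every sufficiently small constant $\epsilon>0$, there is a family of simple undirected graphs and edge orders on which every explicit approximation makes $\Omega(n^{4/3-\delta})$ changes. Conversely, for every constant $\epsilon\in(0,1)$, every simple undirected graph and edge order has an explicit approximation with $O(n^{4/3}\log^3n)$ changes.
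\end{thm}
This is the undirected counterpart of the $\Omega(n^{2-\delta})$ bound in \cite{jlmos}.

\begin{proof}
Assume $\delta<\frac13$, and take $\epsilon\le\frac1{16}$ with $46/\ln(1/\epsilon)\le\delta$. Use the construction of Theorem \ref{thm:lower} with $m=n^2$ and $n$ large, but leave out the traps. Then $T=\Theta(n^{1/3})$, $k\ge1$, $s_k=\Theta(n^{2/3})$, and $f=\Omega(n^{-\delta})$. The top row and the classes use at most $N+2Ts_k\le n/2$ nodes. Call the other nodes \emph{spare}. Let $z$ be the largest power of two that is at most $\epsilon Nf/17$. Then $z=\Omega(n^{1-\delta})$, $z\le n/4$, and $s_k\le z\le s_k^2$.

To expand a class $Y$ of level $k$, choose a set $Z$ of $z$ spare nodes that currently have $\mu_t\le4/\epsilon$. Spare nodes may be reused. Such a set exists because at most $n/4$ nodes have $\mu_t>4/\epsilon$. Split each of $Y$ and $Z$ into $z/s_k$ equal parts, and join corresponding parts.

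This inserts $s_k$ edges at each node of $Y$, just as the doors did, so \eqref{eq:reach} holds with $Z$ in place of the doors. A walk following the route enters $Y$ at a uniform node, and so it also enters $Z$ at a uniform node. Every node of $Z$ therefore now has $\mu_t\ge Nf/z\ge17/\epsilon$. Its PageRank has grown by a factor greater than $4$, so its estimate has changed. The $T$ classes of level $k$ force $Tz=\Omega(n^{4/3-\delta})$ changes.

For the converse, start with exact values, and reset an estimate to the exact value whenever it becomes invalid. Since $\mu_t\ge1$, each reset of $v$ requires $\mu_t(v)$ to have moved by at least $1$ since the estimate was last set. So there are at most $\sum_t\|\mu_t-\mu_{t-1}\|_1$ changes. Now run the Monte Carlo method with $R=1$. Its visit counts have mean $\mu_t$, and each regenerated step changes them by at most $2$ in $\ell_1$ norm. Hence the sum is at most $2W(n,n^2,\epsilon)/\epsilon$, and Theorem \ref{thm:upper} applies.
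\end{proof}

\section{Acknowledgments}
The top row and the depth-first order come from Lofgren \cite{lofgren}. Steering walks with geometrically growing numbers of edges, and forcing a large set of estimates to change repeatedly, are ideas from Jayaram et al.\ \cite{jlmos}. The electrical view of random walks is classical \cite{ds}. The dyadic argument for \eqref{eq:maximal} is the one used to prove the Rademacher--Menshov inequality.

\end{document}
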